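# SAMPLE-SIZES FOR RECASTING MONOTONE STOCHASTIC VARIATIONAL INEQUALITY PROBLEMS AS STOCHASTIC CONVEX PROGRAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The gap function of a monotone stochastic variational inequality (SVI) problem is convex, but its expectation lies inside a supremum. We ask how accurately an SVI can be replaced by the minimization of an expected loss that depends on $N$ samples of the map. We show that no loss, convex or not, is exact for any $N$, even on $3\times3$ matrix games. Among convex losses whose signal-to-noise ratio is at least inverse polynomial in $N$, the best attainable gap is $N^{-1/2+o(1)}$ in monotone regimes and $N^{-1+o(1)}$ in strongly monotone regimes. The sampled gap function attains both exponents. When the variance is unrestricted, a convex loss built from a mapping-degree integral has gap $\mathcal O(1/N)$ in every fixed dimension, which is optimal up to a logarithm.

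## 1 INTRODUCTION

Variational inequality problems model equilibria that need not minimize any given objective. For a compact convex set $X\subset\mathbb R^n$, the problem VI$(X,F)$ asks for an $x^*\in X$ such that
$$\langle F(x^*),y-x^*\rangle\ge0\qquad\forall y\in X.$$
In an SVI, $F(x)=\mathbb E[G(x,\xi)]$. If $F$ is $\mu$-strongly monotone, with $\mu=0$ allowed, the solutions are the zeros of the nonnegative convex function
$$g(x)\triangleq\sup_{y\in X}\Big\{\langle F(y),x-y\rangle+\tfrac\mu2\|x-y\|^2\Big\} \tag{1}$$
(Nesterov and Scrimali 2011). Jalilzadeh and Shanbhag (2019) base the analysis of their variable sample-size schemes on (1), and remark that a monotone problem may be viewed as a stochastic convex one. In a stochastic program, however, the expectation is outermost. Exchanging it with the supremum in (1), as they do for a related maximum, gives a stochastic convex program whose minimizers need not solve the SVI. We ask whether another objective avoids this bias at a fixed sample-size, and if not, how small the bias can be.

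Expected residual minimization (Chen and Fukushima 2005; Chen et al. 2012) uses one-sample objectives and is treated as a separate solution concept. Without constraints, two samples estimate $\|F(x)\|^2$ without bias (Baird 1995). Gemp et al. (2024) obtained an unbiased loss for fully mixed Nash equilibria, and reach boundary equilibria approximately through regularization. Randomized multilevel estimators reduce or remove bias by occasionally taking very large samples (Blanchet and Glynn 2015; Asi et al. 2021).

The closest framework is multi-observation elicitation (Casalaina-Martin et al. 2017), from which we take the observation that an expected loss is a polynomial in the distribution. The usual obstruction in elicitation is a nonconvex level set. It is absent here, because the distributions for which a given point solves the SVI form a convex set. To our knowledge, no bounds over all $N$-sample reformulations of SVIs were known.

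**(I). No exact reformulation.** Section 2 shows that no loss with a bounded sample-size is exact on stochastic matrix games. Some approximation at the boundary, as in Gemp et al. (2024), is therefore unavoidable.

**(II). Optimality of the sampled gap function.** Section 3 treats convex losses with bounded second moment that are minimized to a tolerance $\delta$. The gap is at least $N^{-1/2}e^{-C\ln^{2/3}(2/\delta)}$ on $2\times2$ games. It is at least $N^{-1}e^{-C\ln^{2/3}(2/\delta)}$ on a strongly monotone family with condition number at most 4.

**(III). Reformulations with unrestricted variance.** Section 4 constructs losses that do better at the price of a large variance.

The best worst-case gaps, in bounded dimension and for a fixed $a>1$, are as follows.

| Problems | Loss | Tolerance $\delta=N^{-a}$ | Exact minimization |
|---|---|---|---|
| monotone | convex | $N^{-1/2+o(1)}$ | between $c/(N\ln 3N)$ and $C/N$ |
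| strongly monotone | convex | $N^{-1+o(1)}$ | between $e^{-CN^2}$ and $C/N^2$ |
| matrix games | convex in mean | $N^{-1/2+o(1)}$ | between $e^{-CN^2}$ and $Ce^{-c\sqrt N}$ |

These bounds concern reformulations. They do not restrict schemes that work with the map directly (Juditsky et al. 2011; Ji et al. 2026).

## 2 REFORMULATIONS OF MONOTONE SVI PROBLEMS

Throughout, $C$ and $c$ are positive constants whose values may change. They are absolute unless stated otherwise.

**Assumption 1.** The set $X$ has diameter $D$. Every realization $G(\cdot,\xi)$ is $\mu$-strongly monotone ($\mu\ge0$), $L$-Lipschitz, and bounded in norm by $B$ on $X$.

**Definition 1.** A *loss with sample-size $N$* is a real function $\ell(x;G_1,\dots,G_N)$ of $x\in X$ and $N$ maps. Its mean is $f(x)\triangleq\mathbb E[\ell(x)]$, where the $G_j$ are independent copies of $G(\cdot,\xi)$. On a given class of distributions, the loss is

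- *convex* if $\ell$ is convex in $x$, and *convex in mean* if $f$ is always convex;
- *normalized* if $\mathbb E[\ell(x)^2]\le1$ for all $x$ and all distributions in the class;
- *$(\epsilon,\delta)$-accurate* if $f$ always attains its minimum, and $f(x)\le\min_X f+\delta$ implies $g(x)\le\epsilon$.

The loss may inspect the sampled maps everywhere, at any computational cost. Internal randomization can be averaged out. For a normalized loss, $\delta$ is a signal-to-noise ratio: about $\delta^{-2}$ batches estimate a value of $f$ to the required tolerance.

**Lemma 1.** Let $\omega(r)\triangleq\min\{Dr,\,r^2/(2\mu)\}$, with the second term omitted if $\mu=0$. If $x$ solves VI$(X,F-v)$ for a vector $v$, then $g(x)\le\omega(\|v\|)$. Moreover, $g(x)\ge\frac\mu2\|x-x^*\|^2$ for all $x\in X$.

*Proof.* By strong monotonicity, the expression in (1) is at most $\langle F(x),x-y\rangle-\frac\mu2\|x-y\|^2\le\langle v,x-y\rangle-\frac\mu2\|x-y\|^2$. For the second claim, take $y=x^*$. ∎

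Our benchmark is the gap function $\hat g$ of $\bar G\triangleq\frac1N\sum_jG_j$. Its analysis is the standard bias argument (cf. Mak et al. 1999).

**Proposition 1 (Sampled gap function).** Suppose Assumption 1 holds and $\epsilon_N\triangleq\omega(B/\sqrt N)$. Then $\hat g/(BD)$ is convex, normalized, and $(2\epsilon_N,\epsilon_N/(BD))$-accurate.

*Proof.* The function $\hat g$ is convex and Lipschitz, and $\mathbb E[\hat g]\ge g$. Apply Lemma 1 to $\bar G$. The choice $v=\bar G(x)$ gives $0\le\hat g(x)\le BD$. The choice $x=x^*$, $v=\bar G(x^*)-F(x^*)$ gives $\mathbb E[\hat g(x^*)]\le\epsilon_N$. Hence $\mathbb E[\hat g(x)]\le\min\mathbb E[\hat g]+\epsilon_N$ implies $g(x)\le2\epsilon_N$. ∎

In all our lower bounds, $\xi$ consists of $d\le3$ independent signs with mean $\theta\in Q\triangleq[-1,1]^d$. We then write $f_\theta$, $g_\theta$ and $\mathbb E_\theta$. For any function $U$ of the $N$ samples,
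$$\mathbb E_\theta[U]=\mathbb E_0[UW_\theta],\qquad W_\theta\triangleq\prod_{j=1}^N\prod_{i=1}^d(1+\theta_i\xi_{j,i}), \tag{2}$$
which is a polynomial in $\theta$ of degree at most $3N$.

**Theorem 1 (No exact reformulation).** For every $N$, no loss is $(0,0)$-accurate on the games $\min_{x\in\Delta_3}\max_{y\in\Delta_3}\mathbb E[\langle A(\xi)x,y\rangle]$ with entries in $[-1,1]$. Here $\Delta_3$ is the simplex in $\mathbb R^3$.

*Proof.* Let $A(\xi)$ be skew-symmetric with $(A_{12},A_{23},A_{31})=\xi$, and let $A$ be its mean. A strategy $x$ is optimal, for either player, exactly when $Ax\le0$. Hence $(e_i,e_i)$ is the unique equilibrium if $A_{ij}>0$ for both $j\ne i$.

Suppose an exact loss exists, and consider the polynomials $s_i(\theta)\triangleq f_\theta(e_i,e_i)$. The strictly smallest of them is
$$s_1\ \text{ if }\theta_1>0>\theta_3,\qquad s_2\ \text{ if }\theta_2>0>\theta_1,\qquad s_3\ \text{ if }\theta_3>0>\theta_2 .$$
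Restrict to the plane $\theta_3=0$. By continuity, $s_1$ is a smallest value when $\theta_1>0$, and $s_3$ is a smallest value when $\theta_2<0$. Thus $s_1=s_3$ on an open subset of the plane, and hence on all of it. Consequently, near the origin, $p\triangleq s_1-s_2$ is positive on the quadrant $\theta_2>0>\theta_1$ and nonpositive on the other three open quadrants.

Let $\gamma\theta_1^i\theta_2^j$ be the nonzero monomial of $p$ with the least $j$ and, subject to that, the least $i$. It determines the sign of $p$ at the four points $(\pm t_1,\pm t_2)$ when $0<t_2\ll t_1\ll1$. A monomial is positive at an even number of these points, whereas $p$ is positive at exactly one. ∎

The last step is the classical reason that a quadrant is not defined by one polynomial inequality (Andradas et al. 1996). The case $N=1$ resembles the failure of scoring rules to elect Condorcet winners (Fishburn 1974).

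## 3 OPTIMALITY OF THE SAMPLED GAP FUNCTION

Section 3.1 shows that, over a long range of scales, a polynomial such as (2) must somewhere be nearly homogeneous. Sections 3.2 and 3.3 show that convexity and accuracy together forbid this.

### 3.1 Dominant Degrees

For a polynomial map $u$, let $u^{(k)}$ be its homogeneous part of degree $k$, and let $a_k\triangleq\max_Q\|u^{(k)}\|_\infty$.

**Lemma 2.** (i) If $u(\theta)=\mathbb E_\theta[U]$ and each component of $U$ has second moment at most $s^2$ under $\mathbb E_0$, then $a_k\le s(3N)^{k/2}$.

(ii) A polynomial of degree at most $k$ that is bounded by 1 on a cube $\theta_0+rQ\subset Q$ is bounded by $(4/r)^k$ on $Q$.

*Proof.* (i) The part of $W_\theta$ of degree $k$ is a combination of $\binom{dN}{k}$ orthonormal products of signs, with coefficients in $[-1,1]$. Apply the Cauchy–Schwarz inequality.

(ii) Restrict to lines through $\theta_0$. By Chebyshev's bound, a univariate polynomial of degree at most $k$ that is bounded by 1 on $[-1,1]$ is bounded by $(2|t|)^k$ for $|t|\ge1$. ∎

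We say that degree $k$ *$\eta$-dominates at scale $t$* if $\alpha\triangleq a_kt^k>0$ and $\sum_{j\ne k}a_jt^j\le\eta\alpha$. In that case $p\triangleq u^{(k)}/a_k$ satisfies
$$\max_Q\|p\|_\infty=1,\qquad \|u(t\theta)/\alpha-p(\theta)\|_\infty\le\eta\quad\forall\theta\in Q. \tag{3}$$
The next lemma is a maximal-term argument of Wiman–Valiron type.

**Lemma 3.** Let $u\ne0$, $M\ge2$, $H\ge0$, $0<t_0<t_1$, and $\Lambda\triangleq\ln(t_1/t_0)$. Suppose that $\max_ka_kt_1^k\le e^H\max_ka_kt_0^k$ and
$$\Lambda\ge24\ln(4M)\,(1+H)^{2/3}. \tag{4}$$
Then some degree $k$ $\eta$-dominates at a scale $t$, where
$$\max\{t_0/t,\ t/t_1\}\le e^{-\Lambda/3},\qquad e^{-\Lambda/6}\le\eta\le M^{-(k+1)}.$$

*Proof.* The function $s\mapsto\max_k(\ln a_k+ks)$ is convex and piecewise linear, with nonnegative integer slopes. It increases by at most $H$ on $[\ln t_0,\ln t_1]$. On the middle third of this interval its slopes are therefore at most $K-1$, where $K\triangleq1+3H/\Lambda$.

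Hence it has a constant slope $k\le K-1$ on a subinterval of the middle third of length $2w$, where $w\triangleq\Lambda/(6K)$. Let $\ln t$ be the midpoint. Comparison at the two endpoints gives $a_jt^j\le e^{-w|j-k|}a_kt^k$ for all $j$.

By (4), $K\le2(1+H)^{1/3}$, and so $w\ge K\ln(4M)$. Summing the geometric series shows that $\eta\triangleq4e^{-w}$ has the required properties. ∎

### 3.2 Monotone Problems

Let $X=[-1,1]^2$, $\mu=0$, and
$$G(x,\xi)=(\xi_1+\xi_3x_2,\ \xi_2-\xi_3x_1). \tag{5}$$
This is the saddle-point map of the $2\times2$ matrix game with payoff $\xi_1x_1-\xi_2x_2+\xi_3x_1x_2$. Its linear part is skew-symmetric, so
$$g_\theta(x)=\sum_{i=1}^2\big(|F_i(x)|+x_iF_i(x)\big)=\|F(x)\|_1+\theta_1x_1+\theta_2x_2 .$$
In particular, $g_{t\theta}=tg_\theta$ for $t>0$.

Let $\sigma$ range over the four corners of $X$. Let $Q_\sigma$ and $Q_0$ be the cubes of half-width $1/100$ centered at $(-\frac34\sigma,0)$ and $(0,0,\frac34)$, respectively. On $Q_\sigma$ we have $-\sigma_iF_i\ge\frac12$. On $\pm Q_0$ we have $g_\theta(x)\ge0.74\|x\|_1-0.04$. Therefore
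$$\theta\in Q_\sigma\ \Longrightarrow\ \|x-\sigma\|_\infty\le2g_\theta(x), \tag{6}$$
$$\pm\theta\in Q_0\ \text{ and }\ g_\theta(x)\le\tfrac18\ \Longrightarrow\ x\in X/4. \tag{7}$$
Thus negating the game reflects a corner equilibrium but keeps an interior equilibrium near the center. The first fact will exclude even dominant degrees, and the second will exclude odd ones.

**Lemma 4.** Let $h$ be convex on $X$, with $h(0)=0$ and minimizer $\hat x$. Put $|h|_*\triangleq\max_\sigma|h(\sigma/2)|$.

(i) $-h(\hat x)\le2|h|_*$.

(ii) If $\|\hat x-\sigma\|_\infty\le\eta\le\frac12$, then $h(\sigma/2)\le\eta|h|_*$.

(iii) If $\hat x\in X/4$, then $|h|_*\le3\sum_\sigma h(\sigma/2)$.

*Proof.* Convexity gives $h(x)\le2\|x\|_\infty|h|_*$ on $X/2$. Then (i) follows from $0\le\frac13h(\hat x)+\frac23h(-\hat x/2)$. Part (ii) follows from $h(\sigma/2)\le\frac12h(\hat x)+\frac12h(\sigma-\hat x)$ and $h(\hat x)\le0$.

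For (iii), take $b\in\partial h(0)$ and $\chi\triangleq\sum_\sigma h(\sigma/2)$. The convex function $h-\langle b,\cdot\rangle$ is nonnegative, and its values at the corners of $X/2$ sum to $\chi$. It is therefore at most $\chi$ on $X/2$. Hence
$$\langle b,\hat x\rangle\le h(\hat x)\le h\big(\hat x-\tfrac14\operatorname{sign}b\big)\le\langle b,\hat x\rangle-\tfrac14\|b\|_1+\chi .$$
Thus $\|b\|_1\le4\chi$, and $|h|_*\le\frac12\|b\|_1+\chi\le3\chi$. ∎

For a loss on (5), let $u$ have the four components $u_\sigma(\theta)\triangleq f_\theta(\sigma/2)-f_\theta(0)$.

**Lemma 5.** Suppose the loss is convex in mean and $(\epsilon,0)$-accurate on (5). If degree $k$ of $u$ $\eta$-dominates at a scale $t\le1$, and $\eta\le400^{-(k+1)}$, then $2\epsilon>\eta t$.

*Proof.* Suppose $2\epsilon\le\eta t$. For $\theta\in Q$, let $h_\theta\triangleq(f_{t\theta}-f_{t\theta}(0))/\alpha$. Its minimizers satisfy $g_\theta\le\eta/2$. By (3), $|h_\theta(\sigma/2)-p_\sigma(\theta)|\le\eta$ and $|h_\theta|_*\le2$. By convexity, $h_\theta(\sigma/2)+h_\theta(-\sigma/2)\ge0$.

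Let $k$ be even and $\theta\in Q_\sigma$. By (6) and Lemma 4(ii), $p_\sigma(\theta)\le3\eta$. Since $-\theta\in Q_{-\sigma}$, also $p_{-\sigma}(\theta)=p_{-\sigma}(-\theta)\le3\eta$. As $p_\sigma+p_{-\sigma}\ge-2\eta$, we obtain $|p_\sigma|\le5\eta$ on $Q_\sigma$.

Let $k$ be odd and $\theta\in Q_0$. The sums $\sum_\sigma h_\theta(\sigma/2)$ and $\sum_\sigma h_{-\theta}(\sigma/2)$ are nonnegative. Since $p$ is odd, their total is at most $8\eta$. By (7) and Lemma 4(iii), $\|p\|_\infty\le25\eta$ on $Q_0$.

In both cases, Lemma 2(ii) and (3) give $1\le25\eta\,400^k\le1/16$, a contradiction. ∎

**Theorem 2 (Lower bound in monotone regimes).** Suppose a loss is convex in mean and $(\epsilon,\delta)$-accurate on (5).

(i) If it is normalized and $0<\delta\le1$, then $\epsilon\ge N^{-1/2}\exp(-C\ln^{2/3}(2/\delta))$.

(ii) In every case, including $\delta=0$, we have $\epsilon\ge e^{-CN^2}$.

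*Proof.* We may assume $0<\epsilon\le1$. Set $t_0=2\epsilon$. At $\theta=(\epsilon,\epsilon,0)$ we have $g_\theta(0)>\epsilon$, so $f_\theta(0)-\min f_\theta>\delta$. By Lemma 4(i),
$$\delta/2<\|u(\theta)\|_\infty\le\sum_ka_k(t_0/2)^k\le2\max_ka_kt_0^k. \tag{8}$$
In particular, $u\ne0$.

(i) Take $t_1=(3N)^{-1/2}$. There is nothing to prove if $t_0\ge t_1$. Lemma 2(i) gives $a_kt_1^k\le2$, so $H=\ln(8/\delta)$ is admissible in Lemma 3. If (4) held with $M=400$, Lemma 3 would contradict Lemma 5. Hence $\ln(t_1/t_0)\le C(1+H)^{2/3}$, which is the claim.

(ii) Take $t_1=1$, again assuming $t_0<t_1$. Since $\deg u\le3N$, the value $H=3N\Lambda$ is admissible. The same argument gives $\Lambda\le C(1+3N\Lambda)^{2/3}$, and so $\Lambda\le CN^2$. ∎

### 3.3 Strongly Monotone Problems

The family (5) degenerates at $\theta=0$. We now show that good conditioning does not remove the bias. Let $X=[-1,1]^2$, $d=2$, and
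$$G(x,\xi)=\Phi(x)-\xi,\qquad\Phi(x)\triangleq\big(2x_1+|x_1|+x_2,\ \ 2x_2+|x_2|-x_1\big). \tag{9}$$
This is a saddle-point map with $\mu=1$ and $L=4$. The map $\Phi$ is positively homogeneous, and $\Phi(X/4)\subset Q$.

**Theorem 3 (Lower bound in strongly monotone regimes).** Suppose a convex loss is $(\epsilon,\delta)$-accurate on (9).

(i) If it is normalized and $0<\delta\le1$, then $\epsilon\ge N^{-1}\exp(-C\ln^{2/3}(2/\delta))$.

(ii) In every case, including $\delta=0$, we have $\epsilon\ge e^{-CN^2}$.

*Proof.* We may assume $\epsilon>0$. By Lemma 1, every $\delta$-minimizer lies within $\zeta\triangleq\sqrt{2\epsilon}$ of the solution. For each sample, choose $U\in\partial\ell(0)$ and put $R(x)\triangleq\ell(x)-\ell(0)-\langle U,x\rangle\ge0$. With $u(\theta)\triangleq\mathbb E_\theta[U]$ and $r_\theta\triangleq\mathbb E_\theta[R]$,
$$f_\theta(x)=f_\theta(0)+\langle u(\theta),x\rangle+r_\theta(x).$$

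(i) *Step 1: a dominant degree.* Set $t_0=12\zeta$, $t_1=(3N)^{-1/2}$ and $H=\ln(16/\delta)$. It suffices to derive a contradiction from (4) when $M$ is a large absolute constant. The constants below do not depend on $M$.

Since $|U_i|\le\sum_\pm|\ell(\pm e_i)-\ell(0)|$, the $L^2$ norms of $U_i$ and $R(x)$ under $\mathbb E_0$ are at most 4 and 10. Thus $a_kt_1^k\le4$.

For $\theta=\Phi(2\zeta,0)\in(t_0/2)Q$, the origin is not a $\delta$-minimizer. Since $r_\theta\ge0$, this gives $\|u(\theta)\|_\infty>\delta/2$, so (8) holds. Lemma 3 now provides $k$, $t$, $\eta$, $p$, and $\alpha\ge\delta/4$.

*Step 2: the curvature barely depends on $\theta$.* We claim that
$$|r_\theta(y)-r_0(y)|\le\eta\,(r_0(y)+\alpha t)\qquad\forall\theta\in tQ,\ y\in tX. \tag{10}$$
Bonami's inequality states that $\|Z\|_{L^m}^2\le\sum_S(m-1)^{|S|}\hat Z(S)^2$ for $m\ge2$ and any function $Z$ of uniform signs, with Fourier coefficients $\hat Z(S)$ (O'Donnell 2014). Take $m=2H+2$. By (4) and $t/t_1\le e^{-\Lambda/3}$,
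$$\|W_\theta-1\|_{L^m}^2\le e^{m(t/t_1)^2}-1\le2me^{-2\Lambda/3}\le(\eta/e)^2 .$$
Hence $\mathbb E_0[(W_\theta-1)^2;\ |W_\theta-1|>\eta]\le\eta^2e^{-m}$. By convexity, $0\le R(y)\le tR(y/t)$. Splitting $\mathbb E_0[R(y)(W_\theta-1)]$ according to whether $|W_\theta-1|\le\eta$ bounds its absolute value by $\eta r_0(y)+10t\eta e^{-m/2}$. Since $10e^{-m/2}\le\delta/4\le\alpha$, this proves (10).

*Step 3: an approximate potential.* For $x\in X/4$, let $\theta_x\triangleq t\Phi(x)$ and $v(x)\triangleq p(\Phi(x))$, and let $y_x$ minimize $f_{\theta_x}$. The solution for $\theta_x$ is $tx$, so $\|y_x-tx\|\le\zeta\le\eta t$. Comparing $y_x$ with the origin and using (3),
$$0\le r_{\theta_x}(y_x)\le-\langle u(\theta_x),y_x\rangle\le\alpha t\,\big(-\langle v(x),x\rangle+C\eta\big). \tag{11}$$
By (10), $\rho(x)\triangleq r_0(y_x)/(\alpha t)\le C$. The inequality $f_{\theta_x}(y_x)\le f_{\theta_x}(y_{x'})$, together with (3) and (10), then yields
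$$\rho(x)-\rho(x')\le\langle v(x),x'-x\rangle+C\eta\qquad\forall x,x'\in X/4. \tag{12}$$

*Step 4: the contradiction.* If $k=0$, then $v$ is constant with $\|v\|_\infty=1$, which contradicts (11). Let $k\ge1$, and write $a\lesssim b$ for $a\le C^{k+1}b$. By Markov's polynomial inequality, the first and second derivatives of $p$ are $\lesssim1$ in absolute value on $Q$.

Take an axis-parallel square in $X/4$ and divide each side into $\lceil\eta^{-1/2}\rceil$ equal steps. Summing (12) around the boundary, in both orientations, gives $|\oint\langle v,dx\rangle|\lesssim\eta^{1/2}$. Applying Green's theorem to squares of side $\eta^{1/6}$ within one quadrant gives $|\partial_2v_1-\partial_1v_2|\lesssim\eta^{1/6}$ inside each quadrant of $X/4$.

On the four quadrants, $\Phi$ has Jacobian $\begin{pmatrix}m_1&1\\-1&m_2\end{pmatrix}$, where $(m_1,m_2)$ runs through $\{1,3\}^2$. The quantity just bounded is the value at $\Phi(x)$ of the polynomial
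$$\partial_1p_1+\partial_2p_2+m_2\,\partial_2p_1-m_1\,\partial_1p_2 .$$
The image of each quadrant of $X/4$ contains a square of absolute size. By Lemma 2(ii), all four polynomials are $\lesssim\eta^{1/6}$ in absolute value on $Q$. Taking differences gives
$$|\partial_2p_1|,\ \ |\partial_1p_2|,\ \ |\partial_1p_1+\partial_2p_2|\ \lesssim\ \eta^{1/6}\quad\text{on }Q.$$

Put $\beta_i\triangleq p_i(e_i)$. The first two bounds and homogeneity give $|p_i(\theta)-\beta_i\theta_i^k|\lesssim\eta^{1/6}$. Integrating the third over $[0,1]^2$ gives $|\beta_1+\beta_2|\lesssim\eta^{1/6}$. Finally, (11) at $x=e_i/4$, where $\Phi_i(x)=3/4$, gives the one-sided bounds $\beta_i\lesssim\eta^{1/6}$. Hence $|\beta_i|\lesssim\eta^{1/6}$, and
$$1=\max_Q\|p\|_\infty\le C^{k+1}\eta^{1/6}\le(CM^{-1/6})^{k+1}.$$
This is false for large $M$.

(ii) Take $t_0=12\zeta$, $t_1=1/(3N)$ and $H=3N\Lambda$, and suppose (4) holds. As before, $u\ne0$, and Lemma 3 applies. Now $|W_\theta-1|\le2t/t_1\le\eta$ for every sample, so (10) holds without normalization. Steps 3 and 4 are unchanged. Thus (4) fails, and $\Lambda\le CN^2$. ∎

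The use of an integrability condition in Step 4 is in the spirit of Osband's principle for one-sample losses (Fissler and Ziegel 2016).

**Remark 1.** Convexity is responsible for these bounds. For $\tau\in(0,1]$, let $V_i(x)\triangleq(1-x_i^2)F_i(x)+\tau x_i$ on the square. This regularized residual is in the spirit of Gemp et al. (2024), and two samples estimate $\|V\|^2$ without bias. By the Poincaré–Miranda theorem, $V$ has a zero.

Suppose $\|V(x)\|\le\tau/2$. If $x_iF_i\le0$, then $|F_i|+x_iF_i\le(1-x_i^2)|F_i|\le3\tau/2$. Otherwise $|x_i|\le\frac12$ and $|F_i|+x_iF_i\le\tau$. Hence $g(x)\le3\tau$. After normalization, this two-sample loss is $(3\tau,c\tau^2)$-accurate on both (5) and (9).

## 4 REFORMULATIONS WITH UNRESTRICTED VARIANCE

We now take $\delta=0$. Both constructions estimate a polynomial in expectations without bias, by giving each factor of each monomial its own sample. Polynomial approximation is a standard way to debias estimates of nonsmooth functionals (see Cai and Low 2011).

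### 4.1 Convex Losses

The argument of our polynomial is the whole map $F$. We obtain the polynomial by applying the degree integral of Heinz (1959) to the normal map of Robinson (1992).

**Theorem 4 (Accuracy of convex losses).** (i) Under Assumption 1, there is a convex $(\epsilon,0)$-accurate loss with
$$\epsilon\le C_n\min\{BD/N,\ B^2/(\mu N^2)\},$$
where $C_n$ depends only on $n$.

(ii) Every convex loss that is $(\epsilon,0)$-accurate on (5) has $\epsilon\ge c/(N\ln3N)$.

*Proof.* (i) Translate so that $0\in X$. Lemma 1 gives $g(0)\le\omega(B)$, so the loss $\|x\|^2$ handles $N<n$. Otherwise, let $j$ be the largest odd integer with $(2n+2)(j-1)+n\le N$. Then $j\ge c_nN$.

With $T_j$ the Chebyshev polynomial, let
$$\kappa(v)\ \propto\ \big(T_j(t)/t\big)^{2n+2},\qquad t=\|v\|/(5B),$$
normalized to be a probability density on the ball of radius $5B$. It is a polynomial in $v$ of degree $(2n+2)(j-1)$. Since $|T_j(t)|=|\sin(j\arcsin t)|$, we have $|T_j(t)/t|\le\min\{j,1/t\}$ on $(0,1]$ and $|T_j(t)/t|\ge2j/\pi$ on $(0,1/j]$. Integration in polar coordinates shows that a random vector $V$ with density $\kappa$ satisfies $\mathbb E\|V\|^2\le C_nB^2/N^2$.

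Let $\Pi_X$ denote the projection onto $X$, and define
$$\Psi(s)\triangleq F(\Pi_Xs)+\tfrac BD(s-\Pi_Xs),\qquad
\bar x\triangleq\int_{\|s\|\le3D}\Pi_X(s)\,\kappa(\Psi(s))\det\nabla\Psi(s)\,ds .$$
Let $\Psi_G$ be defined like $\Psi$, with a sampled map in place of $F$. By Rademacher's and Fubini's theorems and dominated convergence, $(\Psi,\nabla\Psi)=\mathbb E[(\Psi_G,\nabla\Psi_G)]$ at almost every $s$. The integrand is a polynomial of degree at most $N$ in these entries. Thus $\bar x$ has a bounded unbiased estimator $\tilde x$ from $N$ samples. We take $\ell(x)=\|x-\tilde x\|^2$, whose mean is $\|x-\bar x\|^2$ plus a constant.

Suppose first that $F$ is strongly monotone. Then $\Psi(s)=v$ exactly when $s=x+\frac DB(v-F(x))$, where $x=\Pi_Xs$ is the unique solution of VI$(X,F-v)$. So $\Psi$ is a Lipschitz bijection of $\mathbb R^n$. It satisfies $\|\Psi(s)-\frac BDs\|\le2B$. It is therefore a homeomorphism of degree one, and $\det\nabla\Psi\ge0$ almost everywhere. Moreover, the image $\Omega$ of the ball of radius $3D$ lies between the balls of radii $B$ and $5B$.

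Changing variables gives $\bar x=\mathbb E[x(V)]$, where $x(v)\triangleq\Pi_X\Psi^{-1}(v)$ on $\Omega$ and $x(v)\triangleq0$ elsewhere. In both cases $g(x(v))\le\omega(\|v\|)$ by Lemma 1. Hence $\bar x\in X$, and Jensen's inequality gives
$$g(\bar x)\le\mathbb E[\omega(\|V\|)]\le C_n\min\{BD/N,\ B^2/(\mu N^2)\}.$$
If $F$ is merely monotone, apply this argument, with $\mu=0$ in (1), to $(1-\tau)F+\tau\frac BD\mathrm{Id}$. Both $\bar x$ and the gap vary continuously as $\tau\downarrow0$.

(ii) Let $\varrho\triangleq1/(N\ln3N)$, and suppose $\epsilon\le c\varrho$ for a small $c$. Take $u$ as in Section 3.2, and let $\chi\triangleq\sum_\sigma u_\sigma$. Since the loss is convex, $\chi$ is the mean of a nonnegative statistic. Thus (2) gives $\chi(\theta)\le e^{3N\|\theta\|_\infty}\chi(0)$. By (7) and Lemma 4(iii),
$$\|u(t\theta)\|_\infty\le3e^{3N|t|}\chi(0)\qquad\text{for }\theta\in Q_0,\ \ 8\epsilon\le|t|\le1,\ \ t\neq 0. \tag{13}$$
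As $u\ne0$, we have $\chi(0)>0$. Rescale so that $\chi(0)=1$. Then $a_0\ge\frac14$.

Fix $\theta\in Q_0$ and $\sigma$. Put $\varphi(t)\triangleq u_\sigma(t\theta)$ and $m\triangleq\max_{-1\le t\le1}|\varphi(t)|e^{-3N|t|}$. By Chebyshev's bound, $|\varphi(t)|\le m(1+|t|)^{9N}$ for all real $t$. For complex $z$ with $|z|\le\varrho$, the Poisson inequality for the half-plane gives
$$\ln|\varphi(z)|\le\frac1\pi\int_{\mathbb R}\frac{\ln|\varphi(\operatorname{Re}z+s\operatorname{Im}z)|}{1+s^2}\,ds\le\ln m+CN\varrho\ln(2/\varrho)\le\ln m+C .$$
By Cauchy's estimates, the $k$th coefficient of $\varphi$ is at most $Cm\varrho^{-k}$ in absolute value.

If the maximum defining $m$ is attained at $|t|>8\epsilon$, then $m\le3$ by (13). Otherwise $m\le|\varphi(8\epsilon)|+Cm\epsilon/\varrho\le C+m/2$. In either case $m\le C$.

Lemma 2(ii) now gives $a_k\le C(400/\varrho)^k$. Hence degree 0 $\frac1{400}$-dominates at a scale $t=c_1\varrho$, with $c_1$ absolute. Lemma 5 yields $\epsilon>c_1\varrho/800$. ∎

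**Remark 2.** By Lemma 1, when $\mu>0$ the statistic $\tilde x$ estimates $x^*$ with bias at most $C_nB/(\mu N)$. This covers the resolvents used by Jalilzadeh and Shanbhag (2019), and needs neither differentiability nor strict complementarity. The sample-average solution has bias of order $N^{-1/2}$ already for $X=[0,1]$ and $G(x,\xi)=x-\xi$ with a uniform sign $\xi$.

### 4.2 Losses That Are Convex in Mean

Theorem 4(ii) fails if only the mean is required to be convex. The construction uses rational functions of the type introduced by Newman (1964).

**Theorem 5 (Matrix games).** Consider stochastic matrix games of a fixed size with entries in $[-1,1]$, and let $0<\epsilon\le\frac12$. There is a $(C\epsilon,0)$-accurate loss that is convex in mean and has $N\le C\ln^2(1/\epsilon)$. Here $C$ depends on the size.

*Proof.* For $z=(x,y)$ in the affine hull of $X$, let $t_l(z,A)$ list the affine functions $-x_i$, $-y_j$ and $(Ax)_j-(A^Ty)_i$. On $X$, the gap is the maximum of the last group. At an equilibrium, all the $t_l$ lie in $[-2,0]$.

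Each square submatrix $S$ of $A$ defines a rational candidate $z_S(A)$. Its two parts are $S^{-1}\mathbf 1$ and $S^{-T}\mathbf 1$, each scaled to sum to one and padded with zeros. For almost every $A$, some candidate is an equilibrium (Shapley and Snow 1950).

Let $J\triangleq\lceil2\log_2(1/\epsilon)\rceil$, and define
$$R(t)\triangleq t^2\prod_{j=0}^J\Big(\frac{t+2^j\epsilon}{t-2^j\epsilon}\Big)^{2J},\qquad w_S(A)\triangleq\Big(1+\sum_lR\big(t_l(z_S(A),A)\big)\Big)^{-1},$$
with $w_S=0$ at a pole. We have $R\le4$ on $[-2,0]$. For $t>0$ every factor in the product is at least 1, and for $\epsilon\le t\le1/\epsilon$ one factor is at least $9^J\ge\epsilon^{-2}$. Thus $R(t)\ge t/\epsilon$ for all $t\ge\epsilon$.

It follows that some weight is at least $c$, while $w_S\,t_l(z_S,A)\le\epsilon$ for all $S$ and $l$. The rational map $z(A)\triangleq\sum_Sw_Sz_S/\sum_Sw_S$ therefore satisfies $t_l(z(A),A)\le C\epsilon$ for all $l$ and almost every $A$ with entries in $[-1,1]$. In particular, $z(A)$ lies within $C\epsilon$ of $X$. Write $z(A)=p(A)/q(A)$, with polynomials of degree at most $CJ^2$.

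To avoid the zeros of $q$, let $E$ have independent uniform entries in $[-\epsilon,\epsilon]$. Set $A'=(1-\epsilon)A+E$ and
$$f(z)\triangleq\mathbb E_E\|q(A')z-p(A')\|^2 .$$
This is a polynomial in $A=\mathbb E[A(\xi)]$ of degree at most $CJ^2$, so it is the mean of a loss with that sample-size. Up to an additive constant, it is a positive multiple of $\|z-\bar z\|^2$, where $\bar z$ is a weighted average of the points $z(A')$. We have $t_l(\bar z,A)\le C\epsilon$ for all $l$. Hence the minimizer $\Pi_X\bar z$ lies within $C\epsilon$ of $\bar z$ and has gap at most $C\epsilon$. ∎

## 5 CONCLUDING REMARKS

No bounded sample-size turns monotone SVIs into stochastic programs with the same solutions. For normalized convex losses and inverse polynomial tolerances, a gap of $\epsilon$ requires a sample-size of $\epsilon^{-2+o(1)}$ in monotone regimes and $\epsilon^{-1+o(1)}$ in strongly monotone regimes. The sampled gap function attains both exponents.

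The lower bounds concern merit functions on $X$ itself. With auxiliary variables one could, for example, recover the mean payoff matrix by least squares and then solve the game. Three questions remain open: the logarithm in Theorem 4, the exact order for strongly monotone problems when $\delta=0$, and whether Theorem 3 holds for losses that are only convex in mean.
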